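# Strong regularity in 3D contact problems with Coulomb friction: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beremlijski, Haslinger, Kočvara, Kučera and Outrata showed that the discretized 3D contact problem with Coulomb friction is strongly regular for small friction coefficients, and they estimated the coderivative of its control-state map. We give a short, self-contained proof of both assertions, based on one explicit contraction and one penalty argument. The data are assumed to be $C^1$ in the design, and the stiffness matrices to be symmetric positive definite with condition numbers at most $\kappa$. The proof covers all friction coefficients $\mathcal F>0$ with $\mathcal F(\sqrt\kappa-1/\sqrt\kappa)<2$. In this class of matrices the constant 2 is optimal.

## 1. Introduction

Consider a discretized elastic body with $p$ nodes that may touch a rigid plane. The **design variable** $\alpha\in\mathbb R^p$ describes the contact boundary. The **state variable** is $y=(u_\tau,u_\nu,\lambda)$, where

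- $u_\tau\in\mathbb R^{2p}$ and $u_\nu\in\mathbb R^p$ are the tangential and normal displacements, and $u=(u_\tau,u_\nu)$;
- $\lambda\in\mathbb R^p_+$ is the multiplier of the constraint $u_\nu+\alpha\ge0$.

The shape optimization problem studied in [1, 2] is

$$\text{minimize } f(\alpha,y)\quad\text{subject to}\quad y\in S(\alpha),\ \ \alpha\in U_{ad}. \tag{1}$$

Here $S(\alpha)$ is the solution set of the generalized equation (GE)

$$
\begin{aligned}
0&\in A_{\tau\tau}(\alpha)u_\tau+A_{\tau\nu}(\alpha)u_\nu-l_\tau(\alpha)+\tilde Q(u_\tau,\lambda),\\
0&= A_{\nu\tau}(\alpha)u_\tau+A_{\nu\nu}(\alpha)u_\nu-l_\nu(\alpha)-\lambda,\\
0&\in u_\nu+\alpha+N_{\mathbb R^p_+}(\lambda),
\end{aligned}\tag{2}
$$

with stiffness matrix $A(\alpha)$, load vector $l(\alpha)$, friction coefficient $\mathcal F>0$ and

$$\tilde Q(u_\tau,\lambda)=\prod_{i=1}^p\mathcal F\lambda^i\,\partial\|u^i_\tau\|.$$

The term $-\lambda$ in the second line, which makes $\lambda$ the multiplier, is missing from my copy of [1] and has been restored. We abbreviate (2) as

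$$0\in F(\alpha,y)+Q(y),\qquad Q(y)=\tilde Q(u_\tau,\lambda)\times\{0\}\times N_{\mathbb R^p_+}(\lambda),$$

where $Q(y)=\emptyset$ unless $\lambda\ge0$.

Theorem 1 of [1] asserts that (2) is strongly regular for small $\mathcal F$, and it describes the coderivative $D^*S$ through an adjoint GE. It is proved below as Theorem 3.

**Earlier work.** In [1, 2] the state problem is treated on two levels. One solves a convex problem with a given slip bound (Tresca friction), and then seeks a fixed point of the map from the slip bound to the multiplier. The coderivative formula follows from strong regularity and general coderivative calculus. The later papers [3, 4] develop Newton and bundle methods for this model.

The proof given here needs no Tresca problems, no duality, no implicit function theorem and no coderivative calculus. A single application of Banach's theorem gives existence, uniqueness and strong regularity together. The Lipschitz continuity of $S$ and the coderivative estimate then both follow from the resulting error bound (9).

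The tools have known origins.

- The projection form of the contact law in Lemma 1(i) goes back to Alart and Curnier [5].
- The closest work to Section 3 is by Khenous, Pommier and Renard [6] and by Laborde and Renard [7], who use contractions built from projections to solve discrete problems with small friction. I also recall inequalities like (6) from that literature.
- The penalty argument adapts the proof of [8, Theorem 6.14]. That an error bound suffices for such calculus rules is known from [9].

The full texts of [2, 6, 7] were not at hand, so my account of them is partly from memory. The contribution of this note is the short derivation of the whole theorem from these tools, together with the optimal constant.

**Outline:**

- (i) Setting of the implicit programming approach (Section 2)
- (ii) Solution of the perturbed state problem (Section 3)
- (iii) Computation of the coderivative (Section 4)
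- (iv) Test example (Section 5)

## 2. Setting of the implicit programming approach

In this approach one replaces (1) by the minimization of $f(\alpha,S(\alpha))$ over $U_{ad}$. This requires $S$ to be single-valued and locally Lipschitz, and subgradients are obtained from $D^*S$.

We use the following standard properties of the discrete model, which are implicit in [1].

- **(A1)** $A$ and $l$ are continuously differentiable on an open set $\mathcal O\supset U_{ad}$.
- **(A2)** $A(\alpha)$ is symmetric positive definite for $\alpha\in\mathcal O$.
- **(A3)** There is $\kappa\ge1$ such that $\|A(\alpha)\|\,\|A(\alpha)^{-1}\|\le\kappa$ for all $\alpha\in U_{ad}$.

Norms are Euclidean for vectors and spectral for matrices. Assumption (A3) only makes the bound on $\mathcal F$ uniform over $U_{ad}$. It is automatic if $U_{ad}$ is compact, and in particular for any single design.

We recall the notions involved. Let $x\in C\subset\mathbb R^n$.

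- A vector $\xi$ is a **regular normal**, $\xi\in\hat N_C(x)$, if $\langle\xi,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$.
- The **limiting normal cone** $N_C(x)$ consists of all limits of $\xi_j\in\hat N_C(x_j)$ with $x_j\to x$ in $C$. The set $C$ is **normally regular** at $x$ if $N_C(x)=\hat N_C(x)$.
- The **coderivative** of $Q$ is $D^*Q(y,b)(v)=\{\xi\mid(\xi,-v)\in N_{\operatorname{gr}Q}(y,b)\}$, where $\operatorname{gr}$ denotes the graph. The same definition applies to $S$.
- The GE (2) is **strongly regular** [10] at a solution $(\bar\alpha,\bar y)$ if, for some neighborhood $Y$ of $\bar y$, the map
$$q\mapsto\{y\in Y\mid q\in F(\bar\alpha,\bar y)+\nabla_yF(\bar\alpha,\bar y)(y-\bar y)+Q(y)\}$$
is single-valued and Lipschitz near $q=0$.

The set $\operatorname{gr}Q$ is closed, because $N_{\mathbb R_+}$ and $\partial\|\cdot\|$ have closed graphs and the values of $\partial\|\cdot\|$ lie in the unit disc.

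## 3. Solution of the perturbed state problem

For $s\ge0$ let $\Pi_s$ be the projection onto the disc $B_s=\{x\in\mathbb R^2\mid\|x\|\le s\}$. Put $t^+=\max\{t,0\}$ and define $P:\mathbb R^{3p}\to\mathbb R^{3p}$ node by node:

$$P(z)^i_\tau=\Pi_{\mathcal F(z^i_\nu)^+}(z^i_\tau),\qquad P(z)^i_\nu=(z^i_\nu)^+ .$$

**Lemma 1.** (i) *For $r,w\in\mathbb R^{3p}$ and $\rho>0$, the relations*

$$-w_\nu\in N_{\mathbb R^p_+}(r_\nu),\qquad -r_\tau\in\tilde Q(w_\tau,r_\nu) \tag{3}$$

*hold if and only if*

$$r=P(r-\rho w). \tag{4}$$

(ii) *$P$ is Lipschitz with constant $\sqrt{1+\mathcal F^2}$.*

*Proof.* It suffices to consider one node.

(i) For a nonempty closed convex set $K$, one has $-\eta\in N_K(x)$ if and only if $x=\operatorname{Proj}_K(x-\rho\eta)$. So the first relation in (3) is equivalent to $r_\nu=(r_\nu-\rho w_\nu)^+$, the normal part of (4).

Suppose this holds, and put $s=\mathcal Fr_\nu\ge0$. The set $s\,\partial\|w_\tau\|$ consists of the maximizers of $\langle w_\tau,\cdot\rangle$ over $B_s$. Hence the second relation in (3) says that $r_\tau$ minimizes $\langle w_\tau,\cdot\rangle$ over $B_s$, that is, $-w_\tau\in N_{B_s}(r_\tau)$. This is equivalent to $r_\tau=\Pi_s(r_\tau-\rho w_\tau)$, the tangential part of (4).

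(ii) Write $x,x'\in\mathbb R^2$ as $x=\sigma e$ and $x'=\sigma'e'$, with $\sigma,\sigma'\ge0$ and unit vectors $e,e'$. Then

$$\|\sigma e-\sigma'e'\|^2=(\sigma-\sigma')^2+\sigma\sigma'\|e-e'\|^2. \tag{5}$$

Passing to $\Pi_sx$ and $\Pi_{s'}x'$ replaces $\sigma,\sigma'$ by $\min\{\sigma,s\},\min\{\sigma',s'\}$. The last term of (5) does not increase, and the two minima differ by at most $\max\{|\sigma-\sigma'|,|s-s'|\}$. Therefore

$$\|\Pi_sx-\Pi_{s'}x'\|^2\le\|x-x'\|^2+(s-s')^2. \tag{6}$$

Since $t\mapsto t^+$ is nonexpansive, it follows that

$$\|P(z)-P(z')\|^2\le\|z_\tau-z'_\tau\|^2+(1+\mathcal F^2)(z_\nu-z'_\nu)^2\le(1+\mathcal F^2)\|z-z'\|^2.\qquad\square$$

**Proposition 2.** *Let $0<m\le M$ satisfy*

$$\mathcal F(M-m)<2\sqrt{mM}. \tag{7}$$

*There is a constant $L$, depending only on $m,M,\mathcal F$, with the following property. If $A(\alpha)$ is symmetric with spectrum in $[m,M]$, then for every $q\in\mathbb R^{4p}$ the GE*

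$$q\in F(\alpha,y)+Q(y) \tag{8}$$

*has exactly one solution, and this solution is $L$-Lipschitz in $q$.*

*Proof.* Write $A=A(\alpha)$, $l=l(\alpha)$ and $q=(q_u,q_\lambda)\in\mathbb R^{3p}\times\mathbb R^p$. Take the contact force $r=Au-l-q_u$ as the unknown in place of $u$, and put

$$w=u+(0,\alpha-q_\lambda)=A^{-1}r+h(q),\qquad h(q)=A^{-1}(l+q_u)+(0,\alpha-q_\lambda).$$

The second line of (8) reads $\lambda=r_\nu$, and the other two lines then become (3). By Lemma 1(i), solving (8) is thus equivalent to solving

$$r=P\big((I-\rho A^{-1})r-\rho h(q)\big).$$

Choose $\rho=2mM/(M+m)$, so that $\|I-\rho A^{-1}\|\le(M-m)/(M+m)$. By Lemma 1(ii), the right-hand side is Lipschitz in $r$ with constant

$$\theta=\sqrt{1+\mathcal F^2}\;\frac{M-m}{M+m}.$$

Squaring shows that $\theta<1$ is precisely (7). Banach's theorem therefore gives exactly one fixed point. The fixed points $r,r'$ belonging to $q,q'$ satisfy

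$$(1-\theta)\|r-r'\|\le\rho\sqrt{1+\mathcal F^2}\,\|h(q)-h(q')\|\le\rho\sqrt{1+\mathcal F^2}\,\Big(1+\frac1m\Big)\|q-q'\|.$$

Since $u=A^{-1}(r+l+q_u)$, $\lambda=r_\nu$ and $\|A^{-1}\|\le1/m$, the assertion follows. $\square$

## 4. Computation of the coderivative (sensitivity analysis)

**Theorem 3.** *Assume (A1)–(A3), and let $\mathcal F>0$ satisfy*

$$\mathcal F\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)<2.$$

*Then the following statements hold for every $\bar\alpha\in U_{ad}$.*

(a) *$S$ is single-valued and Lipschitz near $\bar\alpha$, and (2) is strongly regular at $(\bar\alpha,\bar y)$, where $\bar y=S(\bar\alpha)$.*

(b) *With $\bar b=-F(\bar\alpha,\bar y)$, one has for all $y^*\in\mathbb R^{4p}$*

$$D^*S(\bar\alpha)(y^*)\subset\Big\{\nabla_\alpha F(\bar\alpha,\bar y)^Tv\ \Big|\ 0\in y^*+\nabla_yF(\bar\alpha,\bar y)^Tv+D^*Q(\bar y,\bar b)(v)\Big\}.$$

(c) *If $\operatorname{gr}Q$ is normally regular at $(\bar y,\bar b)$, the two sets in (b) coincide.*

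*Proof.* **(a)** The extreme eigenvalues of $A(\bar\alpha)$ satisfy (7), because their ratio is at most $\kappa$. Enlarge the interval between them slightly to $[m,M]$, preserving (7). By continuity, Proposition 2 applies with a single constant $L$ to all $\alpha$ in a closed ball $\mathcal U\subset\mathcal O$ centered at $\bar\alpha$.

In particular, $S$ is single-valued on $\mathcal U$. Since $F$ is affine in $y$, the linearized GE in the definition of strong regularity is just (8) with $\alpha=\bar\alpha$. So (2) is strongly regular.

Any $(y,b)\in\operatorname{gr}Q$ gives a solution $y$ of (8) with $q=F(\alpha,y)+b$. Comparing it with the solution for $q=0$ yields the error bound

$$\|y-S(\alpha)\|\le L\,\|F(\alpha,y)+b\|\qquad\text{for all }\alpha\in\mathcal U,\ (y,b)\in\operatorname{gr}Q. \tag{9}$$

The choice $(y,b)=(0,0)$ shows that $S$ is bounded on $\mathcal U$. The choice $y=S(\alpha')$, $b=-F(\alpha',y)$ with $\alpha'\in\mathcal U$ gives

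$$\|S(\alpha')-S(\alpha)\|\le L\,\|F(\alpha,S(\alpha'))-F(\alpha',S(\alpha'))\|.$$

As $F$ is continuously differentiable, $S$ is Lipschitz on $\mathcal U$.

**(b)** Let $\alpha^*\in D^*S(\bar\alpha)(y^*)$. By definition there are $\alpha_j\to\bar\alpha$ in the interior of $\mathcal U$ and $(\alpha_j^*,y_j^*)\to(\alpha^*,y^*)$ with

$$(\alpha_j^*,-y_j^*)\in\hat N_{\operatorname{gr}S}(\alpha_j,S(\alpha_j)).$$

Since $S$ is Lipschitz, there is a closed ball $\mathcal U_j\subset\mathcal U$ with center $\alpha_j$ and radius $\delta_j\in(0,1/j]$ on which

$$\langle y_j^*,S(\alpha)-S(\alpha_j)\rangle-\langle\alpha_j^*,\alpha-\alpha_j\rangle\ge-\tfrac1j\|\alpha-\alpha_j\|. \tag{10}$$

Fix $c>0$ with $L\|y_j^*\|\le c$ for all $j$, and put $t_j=\delta_j/(4jc^2)$. Writing $q=F(\alpha,y)+b$, consider on the closed set $\mathcal U_j\times\operatorname{gr}Q$ the function

$$\varphi_j(\alpha,y,b)=\langle y_j^*,y-S(\alpha_j)\rangle-\langle\alpha_j^*,\alpha-\alpha_j\rangle+\frac2j\|\alpha-\alpha_j\|+\frac{\|q\|^2}{2t_j}.$$

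It vanishes at $\big(\alpha_j,S(\alpha_j),-F(\alpha_j,S(\alpha_j))\big)$. By (9) and (10),

$$\varphi_j\ge\frac1j\|\alpha-\alpha_j\|-c\|q\|+\frac{\|q\|^2}{2t_j}.$$

Hence every point with $\varphi_j\le0$ satisfies

$$\|q\|\le2ct_j,\qquad\|\alpha-\alpha_j\|\le jc\|q\|\le\delta_j/2. \tag{11}$$

By (9) and (11), the nonempty closed set $\{\varphi_j\le0\}$ is bounded. So $\varphi_j$ attains its minimum at some point $(\hat\alpha_j,\hat y_j,\hat b_j)$ of this set. The same estimates show that

- $\hat\alpha_j$ is interior to $\mathcal U_j$;
- $(\hat\alpha_j,\hat y_j,\hat b_j)\to(\bar\alpha,\bar y,\bar b)$;
- the vectors $v_j=\big(F(\hat\alpha_j,\hat y_j)+\hat b_j\big)/t_j$ satisfy $\|v_j\|\le2c$.

The only nonsmooth term of $\varphi_j$ depends on $\alpha$ alone and has Lipschitz constant $2/j$. Minimality in $\alpha$ and minimality in $(y,b)$ therefore give, respectively,

$$\big\|\nabla_\alpha F(\hat\alpha_j,\hat y_j)^Tv_j-\alpha_j^*\big\|\le\frac2j,$$

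$$\big(-y_j^*-\nabla_yF(\hat\alpha_j,\hat y_j)^Tv_j,\ -v_j\big)\in\hat N_{\operatorname{gr}Q}(\hat y_j,\hat b_j).$$

Along a subsequence, $v_j$ converges to some $v$. In the limit we obtain $\alpha^*=\nabla_\alpha F(\bar\alpha,\bar y)^Tv$ and

$$\big(-y^*-\nabla_yF(\bar\alpha,\bar y)^Tv,\ -v\big)\in N_{\operatorname{gr}Q}(\bar y,\bar b). \tag{12}$$

Relation (12) is the adjoint GE in (b).

**(c)** Let $v$ satisfy (12). By normal regularity, the vector in (12) is a regular normal. Test it against the points $(y,-F(\alpha,y))\in\operatorname{gr}Q$ with $y=S(\alpha)$. Since these points depend on $\alpha$ in a Lipschitz way,

$$-\langle y^*+\nabla_yF(\bar\alpha,\bar y)^Tv,\ y-\bar y\rangle+\langle v,\ F(\alpha,y)-F(\bar\alpha,\bar y)\rangle\le o(\|\alpha-\bar\alpha\|).$$

Expanding $F$ to first order gives

$$\langle\nabla_\alpha F(\bar\alpha,\bar y)^Tv,\ \alpha-\bar\alpha\rangle-\langle y^*,S(\alpha)-\bar y\rangle\le o(\|\alpha-\bar\alpha\|).$$

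Thus $(\nabla_\alpha F(\bar\alpha,\bar y)^Tv,-y^*)\in\hat N_{\operatorname{gr}S}(\bar\alpha,\bar y)$, and so $\nabla_\alpha F(\bar\alpha,\bar y)^Tv\in D^*S(\bar\alpha)(y^*)$. $\square$

*Remark.* The proofs of (b) and (c) use nothing specific to friction, and they are included to keep the note self-contained. A reader willing to quote the general coderivative calculus for strongly regular GEs needs only Section 3 and the first two paragraphs of the proof of (a).

## 5. Test example

The following example shows that the bound in Theorem 3 is optimal under (A1)–(A3). It is a variant of the classical one-node examples of nonuniqueness; see Klarbring [11] and also [12].

**Example.** Let $p=1$, $\mathcal O=(0,\infty)$ and

$$A(\alpha)=\begin{bmatrix}1&0&-\alpha\\0&1&0\\-\alpha&0&1+2\alpha^2\end{bmatrix},\qquad l(\alpha)=A(\alpha)\begin{bmatrix}1\\0\\-\alpha\end{bmatrix}.$$

The block formed by the first and third rows and columns has eigenvalues $0<m<M$ with

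$$m+M=2(1+\alpha^2),\qquad mM=1+\alpha^2.$$

The remaining eigenvalue $1$ is also a diagonal entry of this block, so it lies in $[m,M]$. Hence $A(\alpha)$ is positive definite, and its condition number $\kappa=M/m$ satisfies

$$\sqrt\kappa-\frac1{\sqrt\kappa}=\frac{M-m}{\sqrt{mM}}=2\alpha.$$

Every $\kappa>1$ arises in this way. For $U_{ad}=\{\alpha\}$, Theorem 3 applies whenever $\mathcal F\alpha<1$.

Now let $\mathcal F\alpha=1$. For $t\in[0,1]$ put

$$u_\tau=(t,0),\qquad u_\nu=-\alpha,\qquad\lambda=\alpha(1-t).$$

Then $A(\alpha)u-l(\alpha)=(-\mathcal F\lambda,0,\lambda)^T$, $(1,0)\in\partial\|u_\tau\|$ and $u_\nu+\alpha=0$. So all these points solve (2). They form a segment, and strong regularity fails at each of them.

*Remark.* With $U_{ad}=[1,\infty)$, the same data give a failure at some admissible design for every $\mathcal F\in(0,1]$. Thus (A3) cannot be omitted if one smallness bound is to serve for all designs.

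## Open questions

1. The matrices in Section 5 are not claimed to come from a mesh. How much can the bound on $\mathcal F$ be improved for stiffness matrices of linear elasticity?
2. Since $\kappa$ generally grows under mesh refinement, the bound depends on the mesh. Can a weighted version of Lemma 1 reduce this dependence?

## References

[1] P. Beremlijski, J. Haslinger, M. Kočvara, R. Kučera, J. V. Outrata, *Shape optimization in 3D contact problems with Coulomb friction*, presentation slides.

[2] P. Beremlijski, J. Haslinger, M. Kočvara, R. Kučera, J. V. Outrata, Shape optimization in three-dimensional contact problems with Coulomb friction, *SIAM J. Optim.* 20 (2009), 416–444.

[3] H. Gfrerer, M. Mandlmayr, J. V. Outrata, J. Valdman, On the SCD semismooth\* Newton method for generalized equations with application to a class of static contact problems with Coulomb friction, arXiv:2205.15129.

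[4] H. Gfrerer, M. Kočvara, J. V. Outrata, On the role of semismoothness in the implicit programming approach to selected nonsmooth optimization problems, arXiv:2412.05953.

[5] P. Alart, A. Curnier, A mixed formulation for frictional contact problems prone to Newton like solution methods, *Comput. Methods Appl. Mech. Engrg.* 92 (1991), 353–375.

[6] H. B. Khenous, J. Pommier, Y. Renard, Hybrid discretization of the Signorini problem with Coulomb friction. Theoretical aspects and comparison of some numerical solvers, *Appl. Numer. Math.* 56 (2006), 163–192.

[7] P. Laborde, Y. Renard, Fixed point strategies for elastostatic frictional contact problems, *Math. Methods Appl. Sci.* 31 (2008), 415–441.

[8] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[9] R. Henrion, A. Jourani, J. V. Outrata, On the calmness of a class of multifunctions, *SIAM J. Optim.* 13 (2002), 603–618.

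[10] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980), 43–62.

[11] A. Klarbring, Examples of non-uniqueness and non-existence of solutions to quasistatic contact problems with friction, *Ingenieur-Archiv* 60 (1990), 529–541.

[12] P. Ballard, F. Iurlano, Transition from continuous to jumping solutions in 2D quasi-static elastic contact problems with Coulomb friction: the mathematics underlying the onset of brake squeal, arXiv:2508.04863.
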